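\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=black]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

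\begin{document}

\title{\bf Hautus criteria for $L^p$-stabilizability of discrete-time stochastic linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We consider discrete-time linear systems with i.i.d.\ vector-valued multiplicative noise of finite variance, with no invertibility or rank condition on the coefficients.
For every $p\in(0,\infty]$ such that the noise lies in $L^p$, we prove a Hautus-type criterion: the system is $L^p$-stabilizable if and only if an explicit nonlinear operator on seminorms ($p$-seminorms if $p<1$) has no eigenvalue $\lambda\geq1$.
For backward-structured systems and $p\geq1$, the test simplifies when $p=2$ or when the $d$-dimensional noise takes $d+1$ values.
It is then a finite-dimensional linear eigenvalue problem whenever the conjugate exponent $q$ is an even integer.
The case $p=2$ contains a recent criterion of Zuo and extends it to singular drift matrices.
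For symmetric Bernoulli noise, $p\geq1$ and state dimension at least two, $L^p$-stabilizability of backward-structured systems is a semialgebraic property exactly when $q$ is an even integer.
Finally, for noise that has all moments and is unbounded in every direction, such as Gaussian noise, we obtain a finite criterion for stabilizability in all moments.
For backward-structured systems it consists of two rank conditions.

\medskip
\noindent{\bf Key words.}
$L^p$-stabilizability, Hautus-type criteria, exact null controllability, backward-structured system, eigen-seminorm, multiplicative noise.

\section{Introduction}

Let $w,w_0,w_1,\ldots$ be independent, identically distributed $\R^d$-valued random vectors on a complete probability space, with
$$\E w=0,\qquad \E ww^\top=I_d.$$
The components of $w$ are $w^1,\ldots,w^d$, and we put $w^0=1$; the same convention applies to $w_k$.
Let $\cF_k$ be the completion of $\sigma(w_0,\ldots,w_k)$, with $\cF_{-1}$ trivial.
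A control is a process whose value at time $k$ is $\cF_{k-1}$-measurable.
We study the system
\begin{equation}\label{eq:sys}
x_{k+1}=\sum_{j=0}^d w_k^j(A_jx_k+B_ju_k),\qquad x_0=y\in\R^n,
\end{equation}
with arbitrary $A_j\in\R^{n\times n}$ and $B_j\in\R^{n\times m}$.
A special case is the backward-structured system
\begin{equation}\label{eq:back}
x_{k+1}=Ax_k+Bu_k+\sum_{j=1}^d(C_j+w_k^jI)z_k^j,\qquad x_0=y\in\R^n,
\end{equation}
whose control is $(u,z^1,\ldots,z^d)$ with $z_k^j\in\R^n$.
We ask when the state can be driven to zero in $L^p$ from every initial state.

For $p=2$, stabilizability is classically described by Riccati equations \citep{ww76,ni15}.
\citet{jia25} related the best mean-square decay rate to a nonlinear matrix eigenvalue problem, provided that this problem has a positive definite solution, and used regularization to bound the rate otherwise.
For general moments, \citet{rs19} treated scalar systems with random actuation.
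Without control, the growth of the $p$th moment is given by the $p$-radius.
Its invariant norms, and its expression by Kronecker powers for even $p$, are known \citep{prot97,om14}; for $p=\infty$, invariant norms go back to \citet{bar88}.
For controlled systems under adversarial switching, which corresponds to $p=\infty$, \citet{hu17} estimated the best decay rate by a one-step operator on seminorms.
The operator used below is the $L^p$ version of theirs.
Mean-square stabilizability at all noise intensities was studied by \citet{ww76,ww83}.

The backward structure originates in the work of \citet{peng94} on exact controllability; see \citet{xu23} for discrete time.
In continuous time, \citet{sun26} found Hautus criteria for this class, \citet{syz26a,syz26b} obtained mean-field versions, and \citet{lw26} gave rank tests for controllability with an arbitrary control matrix in the diffusion.

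Recall that a deterministic pair $(A,B)$ is stabilizable exactly when $\rank(\lambda I-A,B)=n$ for all complex $|\lambda|\geq1$ \citep{tsh01}.
Our starting point is the stochastic version of this test due to \citet{zuo26}.
Suppose that $d=1$ and $A$ is invertible, and put $\widehat A=A^{-1}$, $\widehat B=-A^{-1}B$ and $\widehat C=-A^{-1}C_1$.
Zuo proved that \eqref{eq:back} is $L^2$-stabilizable if and only if
\begin{equation}\label{eq:zuo}
\widehat A^\top H\widehat A+\widehat C^\top H\widehat C=\lambda H,\quad 0\neq H\geq0,\quad \lambda\in[0,1]
\quad\Longrightarrow\quad \widehat B^\top H\neq0,
\end{equation}
and that the same test over $\lambda\in[0,\infty)$ characterizes exact null controllability.

We extend this criterion to all exponents and to all systems \eqref{eq:sys}.
For $p\neq2$, the second-moment calculus behind \eqref{eq:zuo} is not available, and we work with seminorms in place of positive semidefinite matrices.
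Our results are the following.

\begin{enumerate}[(i)]
\item
For every $p\in(0,\infty]$ with $w\in L^p$, system \eqref{eq:sys} is $L^p$-stabilizable if and only if the operator $\cR_p$ in \eqref{eq:R} has no eigenvalue $\lambda\geq1$; see Theorem~\ref{thm:main}.
The main step is to show that the best decay rate, when positive, is always an eigenvalue; see Proposition~\ref{prop:KR}.
No irreducibility or definiteness assumption is needed.

\item
Let $p\in[1,\infty]$ have conjugate exponent $q$, and suppose that $p=2$ or that $w$ takes $d+1$ values.
For system \eqref{eq:back} with arbitrary $A$, we obtain a test of the same shape as \eqref{eq:zuo}; see Theorem~\ref{thm:back}.
If $q$ is an even integer, it is a linear eigenvalue problem for forms of degree $q$.
Criterion \eqref{eq:zuo} is the case $q=2$, $d=1$, $\det A\neq0$.

\item
For $w=\pm1$ with equal probabilities and $n\geq2$, we determine when a test by finitely many polynomial conditions exists; see Theorem~\ref{thm:alg}.
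For system \eqref{eq:back} and $p\geq1$, it exists exactly for $p=2,\frac43,\frac65,\ldots$
For system \eqref{eq:sys} with $m\geq2$, it exists exactly for $p=2$.
Hence the infinite-dimensional eigenvalue problem in (i) cannot in general be replaced by an algebraic test.

\item
A finite test does exist for stabilizability in all finite moments, if $w$ has all moments and is unbounded in every direction.
For system \eqref{eq:sys}, this property is also equivalent to mean-square stabilizability at every noise intensity; see Theorem~\ref{thm:all}.
For system \eqref{eq:back}, it amounts to two rank conditions; see Corollary~\ref{cor:all}.
\end{enumerate}

Section~\ref{sec:pre} develops the spectral theory of $\cR_p$.
Section~\ref{sec:con} introduces uncontrollable modes and treats exact null controllability.
Section~\ref{sec:stab} proves (i)--(iii), Section~\ref{sec:all} proves (iv), and Section~\ref{sec:end} contains closing remarks.

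We write $|\cdot|$ for the Euclidean and Frobenius norms, $r(\cdot)$ for the spectral radius, and $v^*$ for the conjugate transpose of a vector.
For a random vector or matrix $\zeta$, we put $\|\zeta\|_p=(\E|\zeta|^p)^{1/p}$, with the essential supremum when $p=\infty$.
For a subspace $K$, the symbol $A^{-1}K$ denotes its preimage, whether or not $A$ is invertible.
We abbreviate
$$\bA x+\bB u=(A_jx+B_ju)_{j=0}^d\in(\R^n)^{d+1}.$$
The letter $c$ denotes positive constants that may change from line to line.

\section{Preliminaries}\label{sec:pre}

The next assumption is in force whenever an exponent $p$ appears.
It is automatic for $p\leq2$.

\begin{assumption}\label{ass:p}
$p\in(0,\infty]$ and $\|w\|_p<\infty$.
\end{assumption}

\begin{definition}
System \eqref{eq:sys} is \emph{$L^p$-stabilizable} if for each $y$ some control gives $\|x_k\|_p\to0$.
It is \emph{exactly null controllable} if for each $y$ some control gives $x_N=0$ a.s.\ for some $N$.
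\end{definition}

We impose no integrability on the controls.
For $p=2$, the controls and states constructed in Theorems~\ref{thm:con} and~\ref{thm:main} are square-summable, so these notions agree with those of \citet{zuo26}.

\begin{definition}
Put $s=\min\{p,1\}$.
A \emph{gauge} on a Euclidean space is a function $\nu$ with values in $[0,\infty)$ such that
$$\nu(tx)=|t|\nu(x),\qquad \nu(x+x')^s\leq\nu(x)^s+\nu(x')^s.$$
It is \emph{definite} if $\ker\nu:=\{\nu=0\}$ is $\{0\}$, and \emph{quadratic} if $\nu^2$ is a quadratic form.
\end{definition}

For $p\geq1$, gauges are just seminorms.
Put $[\nu]=\sup_{|x|=1}\nu(x)$.
With $e_i$ the standard basis,
$$[\nu]^s\leq\sum_i\nu(e_i)^s,\qquad |\nu(x)^s-\nu(x')^s|\leq[\nu]^s|x-x'|^s.$$
By the Arzel\`a--Ascoli theorem, a pointwise bounded sequence of gauges has a subsequence converging to a gauge, uniformly on the unit sphere.
Limits of quadratic gauges are quadratic.
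The set $\ker\nu$ is a subspace, $\nu$ is constant on its cosets, and $\nu$ lies between two positive multiples of $\dist(\cdot,\ker\nu)$.
If $\nu_1,\nu_2$ are gauges, then so is $(\nu_1^2+\nu_2^2)^{1/2}$, because its $s$th power is the $\ell^{2/s}$-norm of $(\nu_1^s,\nu_2^s)$.

For a gauge $\nu$ on $\R^n$ and $\xi=(\xi_0,\ldots,\xi_d)\in(\R^n)^{d+1}$, set
$$\widetilde\nu(\xi)=\Big\|\nu\Big(\sum_{j=0}^dw^j\xi_j\Big)\Big\|_p.$$
This is a gauge, by Minkowski's inequality in $L^{p/s}$.
Since $w^0,\ldots,w^d$ are orthonormal, every subspace $K$ satisfies
\begin{equation}\label{eq:coef}
\sum_{j=0}^d w^j\xi_j\in K\ \text{a.s.}\quad\Longleftrightarrow\quad \xi\in K^{d+1}.
\end{equation}
In particular, $\ker\widetilde\nu=(\ker\nu)^{d+1}$.
Define
\begin{equation}\label{eq:R}
(\cR_p\nu)(x)=\inf_{u\in\R^m}\widetilde\nu(\bA x+\bB u)
=\inf_{u\in\R^m}\Big\|\nu\Big(\sum_{j=0}^dw^j(A_jx+B_ju)\Big)\Big\|_p.
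\end{equation}
An \emph{eigenpair} of $\cR_p$ consists of a number $\lambda\geq0$ and a gauge $\nu\neq0$ with $\cR_p\nu=\lambda\nu$.
In proofs we often drop the index $p$.

\begin{lemma}\label{lem:R}
\begin{enumerate}[(i)]
\item $\cR_p$ maps gauges to gauges, is order preserving, and is positively homogeneous.
\item For each gauge $\nu$, the infimum in \eqref{eq:R} is attained at $u=\Theta_\nu(x)$, where $\Theta_\nu$ is Borel, positively homogeneous, and $|\Theta_\nu(x)|\leq c|x|$.
\item If $\nu_i\to\nu$ uniformly on the unit sphere, then $\limsup_i\cR_p\nu_i\leq\cR_p\nu$ pointwise.
\item Under every control, $\|\nu(x_{k+1})\|_p\geq\|(\cR_p\nu)(x_k)\|_p$. Equality holds if $u_k=\Theta_\nu(x_k)$.
\item If $p=2$ and $\nu$ is quadratic, then $\cR_2\nu$ is quadratic and does not depend on the law of $w$, and $\Theta_\nu$ can be taken linear.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from the corresponding properties of $\widetilde\nu$.

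(ii) It suffices to minimize over
\begin{equation}\label{eq:U}
U=\{u:\bB u\in(\ker\nu)^{d+1}\}^\perp,
\end{equation}
on which $\widetilde\nu(\bB u)\geq c|u|$.
Any $u$ that does at least as well as $u=0$ satisfies $\widetilde\nu(\bB u)^s\leq2\widetilde\nu(\bA x)^s$.
Thus the minimizers in $U$ form a nonempty compact subset of $\{|u|\leq c|x|\}$.
This set-valued map has closed graph, since $\widetilde\nu$ and $\cR\nu$ are continuous.
Take a Borel selection on the unit sphere and extend it by positive homogeneity.

(iii) We have $|\nu_i^s-\nu^s|\leq\varepsilon_i|\cdot|^s$ with $\varepsilon_i\to0$.
Hence $\widetilde\nu_i\to\widetilde\nu$ pointwise, and $\limsup_i\cR\nu_i(x)\leq\widetilde\nu(\bA x+\bB u)$ for every $u$.

(iv) As $w_k$ is independent of $(x_k,u_k)$, Fubini's theorem gives
$\|\nu(x_{k+1})\|_p=\|\widetilde\nu(\bA x_k+\bB u_k)\|_p$ in $[0,\infty]$, also for $p=\infty$.

(v) Here $\widetilde\nu(\xi)^2=\sum_j\nu(\xi_j)^2$, so \eqref{eq:R} is the partial minimization of a nonnegative quadratic form.
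\end{proof}

Define the finite number
$$\rho_p=\inf\{\gamma>0:\ \cR_p\mu\leq\gamma\mu\text{ for some definite gauge }\mu\}.$$
In the next two results, $\cC$ denotes either the class of all gauges on $\R^n$ or, if $p=2$, the class of quadratic gauges.

\begin{lemma}\label{lem:alt}
Let $\gamma>0$.
\begin{enumerate}[(i)]
\item If $\cR_p^k\nu\geq\gamma^k\nu$ for some $k\geq1$ and some gauge $\nu\neq0$, then $\gamma\leq\rho_p$.
\item If $\gamma>\rho_p$, then $\cR_p\mu\leq\gamma\mu$ for some definite $\mu\in\cC$.
\item If $\gamma\leq\rho_p$, then $\cR_p\nu\geq\gamma\nu$ for some nonzero $\nu\in\cC$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mu$ be definite with $\cR\mu\leq\gamma'\mu$, and let $a>0$ be the maximum of $\nu/\mu$ on the unit sphere.
Then $\gamma^k\nu\leq\cR^k(a\mu)\leq a(\gamma')^k\mu$.
Evaluation at a maximizer gives $\gamma\leq\gamma'$.

(ii) and (iii). Define a nondecreasing sequence in $\cC$ by
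$$\mu_0=0,\qquad \mu_{k+1}^2=|\cdot|^2+\gamma^{-2}(\cR\mu_k)^2.$$
Suppose that $[\mu_k]$ is bounded.
Then $\mu_k$ converges uniformly on the sphere to some $\mu\in\cC$ with $\mu\geq|\cdot|$.
Hence $(1-\varepsilon_k)\mu\leq\mu_k\leq\mu$ with $\varepsilon_k\to0$, and so $\cR\mu_k\to\cR\mu$.
It follows that
$$(\cR\mu)^2=\gamma^2(\mu^2-|\cdot|^2)\leq\gamma^2(1-[\mu]^{-2})\mu^2.$$
In this case $\rho_p<\gamma$, and $\mu$ is as required in (ii).

Suppose instead that $[\mu_k]\to\infty$.
Along a subsequence, $\mu_k/[\mu_k]\to\nu\in\cC$ with $[\nu]=1$.
Divide the inequality $\mu_k^2\leq|\cdot|^2+\gamma^{-2}(\cR\mu_k)^2$ by $[\mu_k]^2$ and apply Lemma~\ref{lem:R}(iii).
This gives $\cR\nu\geq\gamma\nu$, and then $\gamma\leq\rho_p$ by (i).
The two cases are exhaustive, which proves both assertions.
\end{proof}

We now turn the inequality in Lemma~\ref{lem:alt}(iii) into an equality.
The result takes the place of the Krein--Rutman theorem.
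Since Lemma~\ref{lem:R}(iii) provides only semicontinuity, we argue by maximizing a kernel.

\begin{proposition}\label{prop:KR}
If $\rho_p>0$, then $\cR_p\nu=\rho_p\nu$ for some nonzero $\nu\in\cC$.
Thus $\rho_p$ is the largest eigenvalue of $\cR_p$.
\end{proposition}

\begin{proof}
Write $\rho=\rho_p$ and $\cE=\{\nu\in\cC\setminus\{0\}:\cR\nu\geq\rho\nu\}$.
This set is nonempty by Lemma~\ref{lem:alt}(iii), and it is invariant under $\cR$ and under positive scaling.
For $\nu\in\cE$, put $K(\nu)=\bigcap_{k\geq0}\ker\cR^k\nu$.
Choose $\nu_0\in\cE$ such that $K=K(\nu_0)$ has the largest possible dimension.

The sequence $\nu_k=\rho^{-k}\cR^k\nu_0$ is nondecreasing.
After discarding finitely many terms, we may assume that $\ker\nu_k=K$ for all $k$.
Let $\nu_\infty=\sup_k\nu_k$, with values in $[0,\infty]$.
Then $S=\{\nu_\infty<\infty\}$ is a subspace containing $K$.

Fix $x\in S$.
The space $U$ in \eqref{eq:U} is the same for all $\nu_k$.
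The sets
$$\{u\in U:\ \widetilde\nu_k(\bA x+\bB u)\leq\rho\nu_\infty(x)\}$$
are compact and decreasing in $k$.
They are nonempty because $\cR\nu_k(x)=\rho\nu_{k+1}(x)$.
For a common point $u$, monotone convergence and \eqref{eq:coef} give
\begin{equation}\label{eq:claim}
\Big\|\nu_\infty\Big(\sum_jw^j(A_jx+B_ju)\Big)\Big\|_p\leq\rho\nu_\infty(x),
\qquad \bA x+\bB u\in S^{d+1}.
\end{equation}

Suppose that $S\neq\R^n$, so that $[\nu_k]\to\infty$.
Let $\nu'$ be a limit point of $\nu_k/[\nu_k]$.
By Lemma~\ref{lem:R}(iii), $\nu'\in\cE$.
It vanishes on $S$, and by the second part of \eqref{eq:claim} so do all $\cR^k\nu'$.
Hence $K(\nu')\supset S\supset K$, and maximality forces $S=K$.
Then $\nu_k$ increases to infinity at every point of the unit sphere of $K^\perp$.
By compactness, $\nu_k\geq2\nu_0$ for some $k\geq1$, that is, $\cR^k\nu_0\geq2\rho^k\nu_0$.
This contradicts Lemma~\ref{lem:alt}(i).

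Therefore $S=\R^n$ and $\nu_\infty\in\cC$.
By \eqref{eq:claim}, $\cR\nu_\infty\leq\rho\nu_\infty$.
Conversely, $\cR\nu_\infty\geq\cR\nu_k=\rho\nu_{k+1}$ for all $k$.
So $(\rho,\nu_\infty)$ is an eigenpair.
Lemma~\ref{lem:alt}(i) excludes larger eigenvalues.
\end{proof}

\section{Exact null controllability}\label{sec:con}

This section describes the algebraic obstructions to null controllability, on which the later tests are built.
The arguments are elementary.
Related invariant subspaces occur in continuous time in \citet{lw26}, and Hautus tests with non-scalar frequencies are familiar from robust control \citep{pag96}.

\begin{definition}
A \emph{mode} of system \eqref{eq:sys} is a tuple $(Y,Z_0,\ldots,Z_d)$, where $Y\in\R^{\ell\times n}$ has rank $\ell\geq1$ and $Z_j\in\R^{\ell\times\ell}$, such that
\begin{equation}\label{eq:mode}
\sum_{j=0}^dZ_jY(A_jx+B_ju)=Yx\qquad\text{for all }x,u.
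\end{equation}
Its \emph{kernel} is $\ker Y$.
\end{definition}

In the deterministic case, $Y$ plays the role of an uncontrollable left eigenvector and $Z_0$ that of the reciprocal eigenvalue.

\begin{lemma}\label{lem:mode}
Let $K\neq\R^n$ be a subspace.
\begin{enumerate}[(i)]
\item If $\bA x+\bB u\in K^{d+1}$ implies $x\in K$, then $K$ is the kernel of a mode.
This applies to $K=\ker\nu$ for every eigenpair $(\lambda,\nu)$ with $\lambda>0$.
\item For system \eqref{eq:back}, equation \eqref{eq:mode} is equivalent to
\begin{equation}\label{eq:bmode}
\det Z_0\neq0,\qquad Z_0YA=Y,\qquad YB=0,\qquad Z_0YC_j=-Z_jY\quad(1\leq j\leq d).
\end{equation}
Moreover, $K$ is the kernel of a mode if and only if $A^{-1}K=K$, $\im B\subset K$, and $C_jK\subset K$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $Y$ of full row rank with kernel $K$.
The linear map $(x,u)\mapsto Yx$ vanishes on the kernel of $(x,u)\mapsto(Y(A_jx+B_ju))_{j}$.
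It therefore factors through the latter map, which is \eqref{eq:mode}.
For an eigenpair, $\bA x+\bB u\in(\ker\nu)^{d+1}$ gives $\lambda\nu(x)=0$.

(ii) Equation \eqref{eq:mode} reads
$$Z_0Y\Big(Ax+Bu+\sum_{j\geq1}C_jz^j\Big)+\sum_{j\geq1}Z_jYz^j=Yx.$$
Compare coefficients, and note that $Z_0YA=Y$ forces $\rank Z_0=\ell$.
This proves \eqref{eq:bmode}, which implies the stated properties of $K=\ker Y$.
Conversely, those properties give $YB=0$, $YA=\Lambda Y$ with $\Lambda$ invertible, and $YC_j=\Gamma_jY$.
Take $Z_0=\Lambda^{-1}$ and $Z_j=-\Lambda^{-1}\Gamma_j$.
\end{proof}

Put $K_0=\{0\}$ and $K_{i+1}=\{x:\bA x+\bB u\in K_i^{d+1}\text{ for some }u\}$.
These subspaces increase, and they are constant from the first repetition on.
Hence $K_{n+1}=K_n$.

\begin{theorem}\label{thm:con}
Under Assumption~\ref{ass:p}, each of the following conditions implies the others.
\begin{enumerate}[(i)]
\item System \eqref{eq:sys} is exactly null controllable.
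\item $\cR_p$ has no positive eigenvalue.
\item System \eqref{eq:sys} has no mode.
\item $K_n=\R^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii).
For an eigenpair $(\lambda,\nu)$ and any control, Lemma~\ref{lem:R}(iv) gives
\begin{equation}\label{eq:lower}
\|\nu(x_k)\|_p\geq\lambda^k\nu(y),\qquad k\geq1.
\end{equation}
If $\lambda>0$, no $y\notin\ker\nu$ can be steered to zero.

(ii) $\Rightarrow$ (iii).
Given a mode, put $\nu=|Y\cdot|$.
The gauge $\xi\mapsto|\sum_jZ_jY\xi_j|$ vanishes on $\ker\widetilde\nu$, so it is at most $c\widetilde\nu$.
By \eqref{eq:mode}, $\nu\leq c\cR\nu$.
Thus $\rho_p>0$ by Lemma~\ref{lem:alt}(i), and Proposition~\ref{prop:KR} contradicts (ii).

(iii) $\Rightarrow$ (iv).
If $K_n\neq\R^n$, then Lemma~\ref{lem:mode}(i) applies to $K_n=K_{n+1}$.

(iv) $\Rightarrow$ (i).
Using a basis adapted to $K_1\subset\cdots\subset K_n$, choose a matrix $F$ with $(A_j+B_jF)K_{i+1}\subset K_i$ for all $i,j$.
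The feedback $u_k=Fx_k$ gives $x_n=0$.
\end{proof}

\section{\texorpdfstring{$L^p$}{Lp}-stabilizability}\label{sec:stab}

We first prove the general criterion.
We then specialize it to backward-structured systems and determine when it can be made algebraic.

\begin{theorem}[Hautus criterion in $L^p$]\label{thm:main}
Let $p\in(0,\infty]$ and $\|w\|_p<\infty$.
The following conditions are equivalent.
\begin{enumerate}[(i)]
\item System \eqref{eq:sys} is $L^p$-stabilizable.
\item Every eigenpair $(\lambda,\nu)$ of $\cR_p$ has $\lambda<1$.
\item There are $\gamma\in(0,1)$ and a positively homogeneous Borel feedback $u_k=\Theta(x_k)$ such that
\begin{equation}\label{eq:exp}
\|x_k\|_p+\|u_k\|_p\leq c\gamma^k|y|\qquad\text{for all }k,y.
\end{equation}
\end{enumerate}
More generally, such a feedback achieves \eqref{eq:exp} for each $\gamma>\rho_p$, and no choice of controls achieves it for $0<\gamma<\rho_p$.
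If $p=2$, it suffices to test quadratic gauges in (ii), and $\Theta$ can be taken linear.
\end{theorem}

\begin{proof}
Let $\gamma>\rho_p$, take $\mu$ from Lemma~\ref{lem:alt}(ii), and use $\Theta=\Theta_\mu$.
By Lemma~\ref{lem:R}(iv), $\|\mu(x_{k+1})\|_p\leq\gamma\|\mu(x_k)\|_p$.
Since $\mu$ is definite and $|\Theta(x)|\leq c|x|$, we obtain \eqref{eq:exp}.
For $0<\gamma<\rho_p$, Proposition~\ref{prop:KR} and \eqref{eq:lower} exclude \eqref{eq:exp}.

Now (i) $\Rightarrow$ (ii) follows from \eqref{eq:lower}.
If (ii) holds, then $\rho_p<1$ by Proposition~\ref{prop:KR}, and (iii) follows from the first paragraph.
Clearly (iii) implies (i).
For $p=2$, take $\cC$ to be the quadratic gauges and use Lemma~\ref{lem:R}(v).
\end{proof}

Without noise, a vector $v\neq0$ with $v^*A_0=\lambda v^*$ and $v^*B_0=0$ gives the eigenpair $(|\lambda|,|v^*\cdot|)$.
Eigenpairs thus generalize the obstructions in the classical Hautus test.

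For backward-structured systems, the minimization in \eqref{eq:R} can be removed by duality.
Given a mode, put
\begin{equation}\label{eq:Phi}
M(w)=\sum_{j=0}^dw^jZ_j,\qquad \Phi_0=I,\qquad \Phi_k=M(w_0)\cdots M(w_{k-1}).
\end{equation}
These products are the analogues of those used by \citet{xu23} and \citet{zuo26}.
Reversing the order of the factors does not change the law of $\Phi_k$.

\begin{theorem}\label{thm:back}
Let $p\in[1,\infty]$ and $1/p+1/q=1$.
Suppose that $p=2$ or that $w$ takes exactly $d+1$ values.
For arbitrary $A,B,C_j$, the following conditions are equivalent.
\begin{enumerate}[(i)]
\item System \eqref{eq:back} is $L^p$-stabilizable.
\item Every mode satisfies $\sup_k\|\Phi_k\|_q=\infty$.
\item Whenever $\lambda\in[0,1]$ and a seminorm $h\neq0$ satisfy
\begin{equation}\label{eq:h}
\Big\|h\Big(x-\sum_{j=1}^dw^jC_jx\Big)\Big\|_q=\lambda\,h(Ax)\qquad\text{for all }x\in\R^n,
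\end{equation}
we have $h\circ B\neq0$.
\end{enumerate}
If $q$ is an even integer, it suffices in (iii) to test those $h$ for which $h^q$ is a polynomial.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii).
Take a mode with $\|\Phi_k\|_q$ bounded, and use the feedback of Theorem~\ref{thm:main}(iii).
The variables $\Phi_kYx_k$ are integrable by H\"older's inequality.
Orthonormality of the $w_k^j$ and \eqref{eq:mode} give
$\E(\Phi_{k+1}Yx_{k+1}\mid\cF_{k-1})=\Phi_kYx_k$.
Hence
$$|Yy|=|\E\Phi_kYx_k|\leq c\|\Phi_k\|_q\|x_k\|_p\to0$$
for every $y$, contradicting $Y\neq0$.

(ii) $\Rightarrow$ (i).
For $p=2$, condition (i) does not depend on the law of $w$, by Theorem~\ref{thm:main} and Lemma~\ref{lem:R}(v).
Neither does $\|\Phi_k\|_2$.
We may then replace $w$ by the uniform distribution on the vertices of a centered regular simplex, scaled to have covariance $I_d$.
So in all cases we may assume that $w$ takes $d+1$ values.

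Suppose that (i) fails.
Take an eigenpair $(\rho,\nu)$ with $\rho\geq1$ and, by Lemma~\ref{lem:mode}(i), a mode with kernel $\ker\nu$.
Write $\nu(x)=\mu(Yx)$, where $\mu$ is a norm on $\R^\ell$.
By \eqref{eq:bmode}, as the control varies, the vectors
$$\xi_0=Y\Big(Ax+Bu+\sum_{j\geq1}C_jz^j\Big),\qquad \xi_j=Yz^j\quad(j\geq1)$$
run through all solutions of $\sum_{j=0}^dZ_j\xi_j=Yx$.
The functions $w^0,\ldots,w^d$ form an orthonormal basis on the support of $w$.
Thus $\zeta=\sum_jw^j\xi_j$ represents an arbitrary $\R^\ell$-valued function of $w$, and $\sum_jZ_j\xi_j=\E[M(w)\zeta]$.
The eigenvalue equation becomes
$$\rho\mu(\eta)=\min\{\|\mu(\zeta)\|_p:\ \E[M(w)\zeta]=\eta\},\qquad\eta\in\R^\ell.$$
Let $\mu^\circ$ be the dual norm of $\mu$.
Taking dual norms on both sides yields
$$\rho^{-1}\mu^\circ(v)=\sup_{\zeta\neq0}\frac{\E[v^\top M(w)\zeta]}{\|\mu(\zeta)\|_p}=\|\mu^\circ(M(w)^\top v)\|_q.$$
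By independence, $\|\mu^\circ(\Phi_k^\top v)\|_q=\rho^{-k}\mu^\circ(v)$ for all $v$.
So $\|\Phi_k\|_q$ is bounded, and (ii) fails.

For the remaining implications, we note a consequence of \eqref{eq:bmode}.
Given a mode and a seminorm $g$ on $\R^\ell$, the seminorm $h(x)=g(Z_0Yx)$ satisfies $h\circ B=0$, and \eqref{eq:h} is equivalent to
\begin{equation}\label{eq:g}
\|g(M(w)\eta)\|_q=\lambda g(\eta)\qquad\text{for all }\eta\in\R^\ell.
\end{equation}
Iterating \eqref{eq:g} gives
\begin{equation}\label{eq:gk}
\|g(\Phi_k\eta)\|_q=\lambda^kg(\eta).
\end{equation}

(ii) $\Rightarrow$ (iii).
Suppose that \eqref{eq:h} holds with $\lambda\leq1$, $h\neq0$ and $h\circ B=0$.
Put $K=\ker h$.
By Jensen's inequality, $h(x)\leq\lambda h(Ax)$, so $A^{-1}K\subset K$.
Since $\dim A^{-1}K\geq\dim K$, we get $A^{-1}K=K$.
For $x\in K$ the right side of \eqref{eq:h} therefore vanishes, and \eqref{eq:coef} gives $C_jx\in K$.
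By Lemma~\ref{lem:mode}(ii), $K$ is the kernel of a mode.
Then $h=g(Z_0Y\cdot)$ for a norm $g$, and \eqref{eq:gk} shows that $\|\Phi_k\|_q$ is bounded.

(iii) $\Rightarrow$ (ii).
Take a mode with $\|\Phi_k\|_q$ bounded.
Consider the uncontrolled system $\eta_{k+1}=M(w_k)\eta_k$ with exponent $q$.
Its rate $\rho_q$ is positive by Lemma~\ref{lem:alt}(i), since $\|M(w)\eta\|_q\geq|Z_0\eta|\geq c|\eta|$.
Proposition~\ref{prop:KR} gives a seminorm $g\neq0$ satisfying \eqref{eq:g}.
By \eqref{eq:gk}, $\lambda\leq1$, so $h=g(Z_0Y\cdot)$ violates (iii).

Finally, let $q$ be even.
The forms of degree $q$ that are $q$th powers of seminorms make up a closed, pointed, convex cone of finite dimension.
The linear map $f\mapsto\E f(M(w)\cdot)$ preserves this cone.
It annihilates no nonzero element of the cone, because $\E f(M(w)\eta)\geq f(Z_0\eta)$.
Brouwer's theorem, applied on a compact base of the cone, gives an eigenvector.
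So in the preceding paragraph $g^q$, and hence $h^q$, can be chosen polynomial.
\end{proof}

Taking $q=2$ and $h(x)^2=x^\top Gx$ gives the following test.

\begin{corollary}\label{cor:two}
For arbitrary $A$ and $d$, system \eqref{eq:back} is $L^2$-stabilizable if and only if
$$G+\sum_{j=1}^dC_j^\top GC_j=\lambda A^\top GA,\quad 0\neq G\geq0,\quad\lambda\in[0,1]
\quad\Longrightarrow\quad B^\top G\neq0.$$
\end{corollary}

\begin{remark}
If $d=1$ and $A$ is invertible, the substitution $H=A^\top GA$ turns Corollary~\ref{cor:two} into \eqref{eq:zuo}.
\citet{zuo26} allows independent noises that are not identically distributed.
This makes no difference for $p=2$: the proof of Theorem~\ref{thm:main} then needs only quadratic gauges, for which Lemma~\ref{lem:R}(iv) uses only the first two moments.
\end{remark}

\begin{remark}\label{rem:scalar}
Let $w=\pm1$ with equal probabilities and $p\geq1$.
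By Theorem~\ref{thm:back}, the scalar system $x_{k+1}=ax_k+(b+w_k)z_k$ is $L^p$-stabilizable exactly when $|a|<\|1-bw\|_q$.
This reads $a^2<1+b^2$ for $p=2$, and $a^4<1+6b^2+b^4$ for $p=4/3$.
\end{remark}

We next show that the even values of $q$ are the only ones with an algebraic test.
A set is \emph{semialgebraic} if it is described by a finite Boolean combination of polynomial inequalities.
We use two standard facts \citep{bcr98}.
Sets defined from semialgebraic sets by quantifiers over real variables are semialgebraic, and a semialgebraic function of one variable is analytic outside a finite set.

The idea of combining a rotation with a matrix of rank one comes from the work of \citet{koz90} on absolute stability.
For $t>0$ and $\theta\in(0,\pi/2)$, put
\begin{equation}\label{eq:ex}
M(1)=\begin{pmatrix}0&-t\\0&0\end{pmatrix},\qquad
M(-1)=R=\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.
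\end{equation}
Define
$$f_a(\theta)=\Big(\sum_{k\geq0}2^{-k-1}|\sin k\theta|^a\Big)^{1/a}\quad(0<a<\infty),
\qquad f_\infty(\theta)=\sup_{k\geq0}|\sin k\theta|.$$

\begin{lemma}\label{lem:ex}
Let $w=\pm1$ with equal probabilities, let $\Phi_k$ be the products \eqref{eq:Phi} of the matrices \eqref{eq:ex}, and let $a\in(0,\infty]$.
\begin{enumerate}[(i)]
\item $\|\Phi_k\|_a$ is bounded if and only if $tf_a(\theta)\leq1$.
If $a<\infty$, it tends to zero if and only if $tf_a(\theta)<1$.
\item If $a$ is not an even integer, then $f_a$ is not analytic on any open interval.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $a<\infty$.
The function $V(x)=\sum_{k\geq0}2^{-k}|e_2^\top R^kx|^a$ is comparable to $|x|^a$.
Let $T$ be the positive operator $(TF)(x)=\E F(M(w)x)$, and put $\delta=t^af_a(\theta)^a-1$.
We have
$$\tfrac12V(Rx)=V(x)-|e_2^\top x|^a,\qquad \tfrac12V(M(1)x)=t^af_a(\theta)^a|e_2^\top x|^a.$$
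Consequently,
$$TV(x)=V(x)+\delta|e_2^\top x|^a,\qquad
T^2V(x)=V(x)+\delta\big(|e_2^\top x|^a+\tfrac12|e_2^\top Rx|^a\big).$$
The last bracket is comparable to $V(x)$.
So, for $x\neq0$, the sequence $T^kV(x)=\E V(\Phi_kx)$ tends to zero if $\delta<0$, is constant if $\delta=0$, and tends to infinity if $\delta>0$.

For $a=\infty$, use the identity $M(1)R^kM(1)=-t\sin(k\theta)M(1)$.
Apart from powers of $R$, the possible products are the matrices $\prod_i(-t\sin k_i\theta)\,R^{k'}M(1)R^{k''}$.
They are bounded exactly when $t|\sin k\theta|\leq1$ for all $k$.

(ii) We have $f_\infty(\theta)=1$ if $\theta/\pi$ is irrational, and $f_\infty(\theta)<1$ if $\theta/\pi$ is rational with odd denominator.
Thus $f_\infty$ is not even continuous on any interval.

Let $a<\infty$ and let $\theta_0/\pi$ be rational.
We expand the series for $f_a(\theta_0+\varepsilon)^a$.
By dominated convergence, the terms with $\sin k\theta_0=0$ add up to $(\kappa+o(1))|\varepsilon|^a$, where
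$$\kappa=\sum_{k:\ \sin k\theta_0=0}2^{-k-1}k^a>0.$$
Each other term is $2^{-k-1}\varphi_k(k\varepsilon)$, with $\varphi_k(v)=|\sin(k\theta_0+v)|^a$.
These $\varphi_k$ belong to a finite family of bounded functions that are smooth near $0$.
Fix an integer $L>a$, and let $P_k$ be the Taylor polynomial of $\varphi_k$ of degree $L-1$.
Then $|\varphi_k(v)-P_k(v)|\leq c|v|^L$ for all real $v$, uniformly in $k$.
Summing over $k$, we obtain a polynomial $P$ such that
$$f_a(\theta_0+\varepsilon)^a-P(\varepsilon)=(\kappa+o(1))|\varepsilon|^a.$$
An analytic function can behave in this way only if $a$ is an even integer.
Since $f_a>0$ and the points $\theta_0$ are dense, (ii) follows.
\end{proof}

\begin{theorem}\label{thm:alg}
Let $d=1$, let $w=\pm1$ with equal probabilities, and fix $n\geq2$ and $m\geq1$.
\begin{enumerate}[(i)]
\item Let $p\in[1,\infty]$.
The set of $(A,B,C_1)$ for which \eqref{eq:back} is $L^p$-stabilizable is semialgebraic if and only if the conjugate exponent $q$ is an even integer.
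\item Let $p\in(0,\infty]$ and $m\geq2$.
The set of $(A_0,A_1,B_0,B_1)$ for which \eqref{eq:sys} is $L^p$-stabilizable is semialgebraic if and only if $p=2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For even $q$, the polynomials $h^q$ in Theorem~\ref{thm:back} are exactly the convex forms of degree $q$.
The test there is thus a quantified polynomial condition in finitely many real variables.
The same holds for the test by quadratic gauges in Theorem~\ref{thm:main}.
This proves both ``if'' parts.

For the converse parts it suffices to take $n=2$, since padding the coefficients with zero blocks does not affect stabilizability.
Write the matrices \eqref{eq:ex} as $M(w)=Z_0+wZ_1$.
Then $\det(2Z_0)=1+t\sin\theta>0$.

(i) Take $A=Z_0^{-1}$, $B=0$ and $C_1=-Z_0^{-1}Z_1$, so that $(I,Z_0,Z_1)$ is a mode.
The kernel of any mode is invariant under $A^{-1}$ and $C_1$, hence under the rotation $R$, and so it is $\{0\}$.
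By \eqref{eq:bmode}, every mode then has the form $(Y,YZ_0Y^{-1},YZ_1Y^{-1})$.
Theorem~\ref{thm:back} and Lemma~\ref{lem:ex}(i) show that the system is $L^p$-stabilizable exactly when $t>1/f_q(\theta)$.
If the set in (i) were semialgebraic, this threshold would be a semialgebraic function of $\cos\theta$.
Then $f_q$ would be analytic on some interval, and $q$ would be an even integer by Lemma~\ref{lem:ex}(ii).

(ii) If $p<2$, consider the uncontrolled system $x_{k+1}=M(w_k)x_k$.
It is $L^p$-stabilizable exactly when $t<1/f_p(\theta)$, and the same argument applies because $p$ is not an even integer.
If $p>2$, then $1\leq q<2$.
In that case use the family from (i), which has the form \eqref{eq:sys} with two inputs.
\end{proof}

\section{Stabilizability in all moments}\label{sec:all}

We now ask when a system is $L^p$-stabilizable for every finite $p$, with a feedback that may depend on $p$.
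The answer involves a deterministic linear-quadratic problem.

Suppose that the pair $(A_0,B_0)$ is stabilizable.
For a subspace $K$, define
\begin{equation}\label{eq:pi}
\pi_K(y)^2=\inf\sum_{k\geq0}\sum_{j=1}^d\dist(A_j\bar x_k+B_j\bar u_k,K)^2.
\end{equation}
The infimum runs over the square-summable deterministic sequences $(\bar x,\bar u)$ with $\bar x_0=y$ and $\bar x_{k+1}=A_0\bar x_k+B_0\bar u_k$.
A stabilizing feedback supplies one such sequence, depending linearly on $y$, and the others differ from it by sequences starting at $0$.
Thus $\pi_K(y)$ is the distance in $\ell^2$ from a linear image of $y$ to a fixed subspace.
In particular, $\pi_K$ is a quadratic gauge.
Prefixing one step to a trajectory gives
\begin{equation}\label{eq:dp}
\pi_K(x)^2\leq\pi_K(A_0x+B_0u)^2+\sum_{j=1}^d\dist(A_jx+B_ju,K)^2\qquad\text{for all }x,u.
\end{equation}

The next two lemmas convert an eigenpair with $\lambda\geq1$ into a mode with $r(Z_0)<1$.

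\begin{lemma}\label{lem:mart}
Let $(A_0,B_0)$ be stabilizable, $2\leq p<\infty$ and $\|w\|_p<\infty$.
If $(\lambda,\nu)$ is an eigenpair of $\cR_p$ with $\lambda\geq1$, and $K=\ker\nu$, then $\nu\leq c\pi_K$.
In particular, $\ker\pi_K\subset K$.
\end{lemma}

\begin{proof}
Fix a pair $(\bar x,\bar u)$ admissible in \eqref{eq:pi}, and put $b_k^j=A_j\bar x_k+B_j\bar u_k$ for $1\leq j\leq d$.
Let $(x_i^{k,j},u_i^{k,j})_{i\geq k+1}$ be the trajectory of \eqref{eq:sys} under the feedback $\Theta_\nu$, started from $b_k^j$ at time $k+1$.
Its value at time $i$ is a function of $w_{k+1},\ldots,w_{i-1}$.
By Lemma~\ref{lem:R}(iv),
\begin{equation}\label{eq:off}
\|\nu(x_N^{k,j})\|_p=\lambda^{N-k-1}\nu(b_k^j)\leq\lambda^N\nu(b_k^j),\qquad N>k.
\end{equation}
By linearity and induction on $i$, the control and state
$$u_i=\bar u_i+\sum_{k<i}\sum_{j=1}^dw_k^ju_i^{k,j},\qquad
x_i=\bar x_i+\sum_{k<i}\sum_{j=1}^dw_k^jx_i^{k,j}$$
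satisfy \eqref{eq:sys} with $x_0=y$.

Fix $N$, let $\Pi$ be the orthogonal projection onto $K^\perp$, and put $\Delta_k=\sum_{j=1}^dw_k^j\Pi x_N^{k,j}$.
This variable is a function of $w_k,\ldots,w_{N-1}$, and it has mean zero given $w_{k+1},\ldots,w_{N-1}$.
Hence $\Delta_{N-1},\ldots,\Delta_0$, in this order, are martingale differences.
The square function inequality of \citet{burk73}, followed by Minkowski's inequality in $L^{p/2}$, gives
$$\Big\|\sum_k\Delta_k\Big\|_p\leq c\Big\|\Big(\sum_k|\Delta_k|^2\Big)^{1/2}\Big\|_p
\leq c\Big(\sum_k\|\Delta_k\|_p^2\Big)^{1/2},$$
where $c$ depends only on $p$ and $n$.
The gauges $\nu$ and $|\Pi\cdot|=\dist(\cdot,K)$ are comparable.
So independence and \eqref{eq:off} give $\|\Delta_k\|_p\leq c\lambda^N\sum_j\dist(b_k^j,K)$.
Together with \eqref{eq:lower}, this yields
$$\lambda^N\nu(y)\leq\|\nu(x_N)\|_p\leq\nu(\bar x_N)+c\lambda^N\Big(\sum_{k,j}\dist(b_k^j,K)^2\Big)^{1/2},$$
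with $c$ independent of $N$ and $(\bar x,\bar u)$.
Divide by $\lambda^N$, let $N\to\infty$, and take the infimum over $(\bar x,\bar u)$.
\end{proof}

\begin{lemma}\label{lem:contr}
Let $(A_0,B_0)$ be stabilizable.
If $\ker\pi_K\subset K\neq\R^n$, then there is a mode with $r(Z_0)<1$.
\end{lemma}

\begin{proof}
Write $\pi_K=|Y\cdot|$, where $Y$ has full row rank $\ell\geq1$.
Choose $\beta>0$ with $\dist(\cdot,K)\leq\beta|Y\cdot|$.
With $\xi_j=Y(A_jx+B_ju)$, inequality \eqref{eq:dp} gives
$$|Yx|^2\leq|\xi_0|^2+\beta^2\sum_{j\geq1}|\xi_j|^2.$$
Thus $(\xi_0,\beta\xi_1,\ldots,\beta\xi_d)\mapsto Yx$ is a well-defined linear contraction on a subspace of $(\R^\ell)^{d+1}$.
Extend it by zero on the orthogonal complement, and write its matrix as $(Z_0,\beta^{-1}Z_1,\ldots,\beta^{-1}Z_d)$.
We obtain a mode with
$$Z_0Z_0^\top+\beta^{-2}\sum_{j\geq1}Z_jZ_j^\top\leq I.$$
Suppose that $v^*Z_0=\lambda v^*$ with $v\neq0$ and $|\lambda|\geq1$.
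The last inequality forces $|\lambda|=1$ and $v^*Z_j=0$ for $j\geq1$.
Then \eqref{eq:mode} gives $v^*YA_0=\lambda^{-1}v^*Y$ and $v^*YB_0=0$.
As $v^*Y\neq0$, this contradicts the stabilizability of $(A_0,B_0)$.
\end{proof}

\begin{assumption}\label{ass:unb}
All moments of $w$ are finite, and $e^\top w$ is not essentially bounded for any $e\neq0$.
\end{assumption}

By the system \emph{at intensity} $\sigma>0$ we mean \eqref{eq:sys} with $(A_j,B_j)$ replaced by $(\sigma A_j,\sigma B_j)$ for $j\geq1$.
The subspace recursion in the next theorem is in the spirit of the geometric approach of \citet{ww83}.

\begin{theorem}\label{thm:all}
Under Assumption~\ref{ass:unb}, the following conditions are equivalent.
\begin{enumerate}[(i)]
\item System \eqref{eq:sys} is $L^p$-stabilizable for every $p\in(0,\infty)$.
\item System \eqref{eq:sys} is $L^2$-stabilizable at every intensity $\sigma>0$.
\item $\rank(\lambda I-A_0,B_0)=n$ for all $|\lambda|\geq1$, and every mode has $r(Z_0)\geq1$.
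\item $\rank(\lambda I-A_0,B_0)=n$ for all $|\lambda|\geq1$, and $S_n=\R^n$, where $S_0=\{0\}$ and $S_{i+1}=\ker\pi_{S_i}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(iii) $\Rightarrow$ (i) and (ii).
Let $2\leq p<\infty$.
By Lemmas~\ref{lem:mart} and~\ref{lem:contr}, $\cR_p$ has no eigenvalue $\lambda\geq1$.
So the system is $L^p$-stabilizable by Theorem~\ref{thm:main}, and smaller exponents follow from the monotonicity of $\|\cdot\|_p$.
Passing to intensity $\sigma$ changes a mode only by replacing $Z_j$ with $Z_j/\sigma$ for $j\geq1$.
Hence (iii) holds at every intensity, which gives (ii).

(i) or (ii) $\Rightarrow$ (iii).
In either case the system is $L^2$-stabilizable.
Taking expectations along the trajectories in \eqref{eq:exp} shows that $(A_0,B_0)$ is stabilizable, which is the rank condition.

Suppose that some mode has $r(Z_0)<1$.
Replacing $(Y,Z_j)$ by $(QY,QZ_jQ^{-1})$ for a suitable $Q$, we may assume that $Z_0$ has operator norm $\alpha<1$.
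Put $\beta_p=\min_{|e|=1}\|e^\top w\|_p$ for $2\leq p<\infty$.
Then $\beta_2=1$.
The continuous functions $e\mapsto\|e^\top w\|_p$ increase to infinity on the unit sphere, so $\beta_p\to\infty$ by compactness.
For $\xi_j\in\R^\ell$ and $\zeta=\sum_{j=0}^dw^j\xi_j$, we have
$$|\xi_0|=|\E\zeta|\leq\|\zeta\|_p,\qquad
\beta_p|\xi_j|\leq\|\zeta-\xi_0\|_p\leq2\|\zeta\|_p\quad(j\geq1).$$
The lower bound on $\|\zeta-\xi_0\|_p$ is obtained by projecting onto the direction of $\xi_j$.
Apply these estimates to $\xi_j=Y(A_jx+B_ju)$ in \eqref{eq:mode}.
For $\nu=|Y\cdot|$ they give
$$\nu\leq\Big(\alpha+\frac2{\beta_p}\sum_{j\geq1}|Z_j|\Big)\cR_p\nu.$$
For large $p$ the factor is less than one, so $\rho_p>1$ by Lemma~\ref{lem:alt}(i), and (i) fails.
For $p=2$ at intensity $\sigma$, the factor is $\alpha+2\sigma^{-1}\sum_{j\geq1}|Z_j|$.
So (ii) fails as well.

(iii) $\Leftrightarrow$ (iv).
Since $\pi_K$ decreases as $K$ grows, the subspaces $S_i$ increase and $S_{n+1}=S_n$.
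If $S_n\neq\R^n$, Lemma~\ref{lem:contr} gives a mode with $r(Z_0)<1$.
Conversely, take such a mode.
Iterating \eqref{eq:mode} along a pair admissible in \eqref{eq:pi}, we get
$$Yy=\sum_{k\geq0}\sum_{j=1}^dZ_0^kZ_jY(A_j\bar x_k+B_j\bar u_k).$$
By the Cauchy--Schwarz inequality, $|Yy|\leq c\pi_K(y)$ whenever $K\subset\ker Y$.
Induction gives $S_i\subset\ker Y$ for all $i$, so $S_n\neq\R^n$.
\end{proof}

For backward-structured systems the criterion is explicit.
Let $E\subset\R^n$ be the spectral subspace of $A$ belonging to its eigenvalues of modulus at most one.
Let $\mathcal W$ be the set of products of at most $n-1$ factors from $\{A,C_1,\ldots,C_d\}$, including the identity.

\begin{corollary}\label{cor:all}
Under Assumption~\ref{ass:unb}, system \eqref{eq:back} is $L^p$-stabilizable for every $p\in(0,\infty)$ if and only if
\begin{gather}
\rank(\lambda I-A,B,C_1,\ldots,C_d)=n\qquad\text{for all }|\lambda|=1,\label{eq:r1}\\
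\sum_{X\in\mathcal W}X(\im B+E)=\R^n.\label{eq:r2}
\end{gather}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:mode}(ii), the matrix $Z_0^{-1}$ of a mode represents the map induced by $A$ on $\R^n/\ker Y$.
For an $A$-invariant subspace $K$, the map induced on $\R^n/K$ has all its eigenvalues outside the closed unit disc exactly when $E\subset K$.
In that case it is invertible, so $A^{-1}K=K$.
Hence a mode with $r(Z_0)<1$ exists exactly when some proper subspace contains $\im B+E$ and is invariant under $A,C_1,\ldots,C_d$.
The smallest invariant subspace containing $\im B+E$ is the left side of \eqref{eq:r2}, because the spans of longer and longer products gain a dimension at each step until they become constant.
So \eqref{eq:r2} is the condition on modes in Theorem~\ref{thm:all}(iii).

Here $A_0=A$ and $B_0=(B,C_1,\ldots,C_d)$, so the rank condition of that theorem is \eqref{eq:r1} for all $|\lambda|\geq1$.
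A left eigenvector violating it at some $|\lambda|>1$ annihilates $E$, and hence the left side of \eqref{eq:r2}.
Given \eqref{eq:r2}, only $|\lambda|=1$ needs to be checked.
\end{proof}

\begin{remark}
The unboundedness in Assumption~\ref{ass:unb} cannot be dropped.
The scalar system $x_{k+1}=2x_k+(3+w_k)z_k$ violates \eqref{eq:r2}.
With Gaussian noise it is therefore not $L^p$-stabilizable for large $p$.
With $w=\pm1$ it is even $L^\infty$-stabilizable by Remark~\ref{rem:scalar}, since $\|1-3w\|_1=3>2$.
\end{remark}

\section{Conclusion}\label{sec:end}

The Hautus criterion for mean-square stabilizability of backward-structured systems is one case of a spectral test that applies to every system \eqref{eq:sys} and every exponent $p$ with $w\in L^p$.
For symmetric Bernoulli noise, we identified the exponents at which an algebraic test exists, and under Assumption~\ref{ass:unb} we obtained a finite test for stabilizability in all moments.
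For $p\neq2$, the feedbacks constructed here are homogeneous and are not claimed to be linear.
We have not determined whether an algebraic test exists for Gaussian noise at a fixed exponent $p\neq2$.

\end{document}
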